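# On the limits of likelihood penalization methods when the sources are numerous

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many sources a likelihood penalization (LP) method can count with $M$ sensors and $N$ samples, when $M/N\to c\in(0,1)$, the signals are complex Gaussian, and the noise is white Gaussian of unknown power. The penalty may be any deterministic function of the candidate order, and consistency is required uniformly over the number and the powers of the sources. To count up to $M-m$ sources, with $1\le m=o(M)$, the global maximizer of the LP cost function needs an SNR of $\exp\{(\Delta(c)+o(1))M/m\}$, whatever the penalty. The constant $\Delta(c)>0$ is obtained in closed form, and explicit penalties attain it. The first local maximum can count up to $\alpha M$ sources if $\alpha$ is below an explicit fraction $\alpha_*(c)<1$. Above that fraction it fails for every penalty and every SNR. In contrast, the last local maximum, with a suitable penalty, counts up to $M-1$ sources at a bounded SNR.**

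## I. Introduction

The number of sources received by an array is commonly estimated by LP methods, such as the Akaike Information Criterion (AIC) and the Minimum Description Length (MDL) criterion of Wax & Kailath [2]. Their consistency for fixed $M$ was studied by Zhao et al. [3]. Vallet, Loubaton & Mestre [1] let $M$ and $N$ grow at the same rate with a fixed number $K$ of sources. They showed that the first local maximum of the cost function is consistent at every SNR above $\sqrt c$, provided that the penalty is suitably tuned.

Related penalties were proposed by Nadler [4] and Chakraborty et al. [6]. Bai, Choi & Fujikoshi [5] treated the global optimizer, with $K$ fixed and $o(M)$ candidate orders. Hu et al. [7] allowed $K=o(N^{1/3})$, and Drton et al. [8] recently studied Bayesian criteria for bounded $K$. The model itself, however, allows every $K<M$, and the splitting of the sample spectrum is known to reveal a number of sources proportional to $M$ (Silverstein & Combettes [9]).

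We ask how far the consistency result of [1] extends in $K$ when the penalty is chosen in the best possible way. We are not aware of an earlier answer. The obstruction is a conflict between two situations. When the first $k$ sources are strong, the penalty must charge enough to reject order $k+1$, and this sets a minimal price for every order. But $M-1$ equally strong sources resemble white noise with a single small eigenvalue, and that eigenvalue contributes only the logarithm of the SNR to the likelihood. The total price exceeds the remaining likelihood gain by $\Delta(c)M$, so the SNR must be exponential in $M$.

Section II states the problem, and Section III develops the random matrix tools. Section IV proves matching lower and upper bounds for the global maximum (Theorem 1) and the first local maximum (Theorem 2), and then treats the last local maximum (Theorem 3). Section V evaluates the constants.

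## II. Model and statement of the problem

As in [1], we observe $N>M$ independent vectors $\mathbf y_n=\mathbf A\mathbf s_n+\mathbf v_n$. They are centered complex Gaussian with covariance $\mathbf R=\mathbf A\boldsymbol\Gamma\mathbf A^*+\sigma^2\mathbf I$. The matrix $\mathbf A\boldsymbol\Gamma\mathbf A^*$ has $K<M$ nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_K$, and the SNR is $\lambda_K/\sigma^2$. Throughout, $M/N\to c\in(0,1)$.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ be the eigenvalues of the sample covariance matrix $\hat{\mathbf R}$. Put $h(x)=x-1-\log x$ and, for positive $x_1,\dots,x_l$,

$$\Phi(x_1,\dots,x_l)=l\log\Big(\frac1l\sum_i x_i\Big)-\sum_i\log x_i=\min_{z>0}\sum_i h(x_i/z).\tag{1}$$

With $D(k)=\Phi(\hat\lambda_{k+1},\dots,\hat\lambda_M)$, the cost function of [1] is

$$\hat J_N(k)=-\frac{D(k)}M+P_N(k),\qquad 0\le k\le M-1 .$$

The penalty $P_N$ is an arbitrary deterministic real function. We consider three estimates:

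$$\hat K_{\rm glob}=\arg\max_k\hat J_N(k),$$
$$\hat K_{\rm first}=\min\{k:\hat J_N(k)>\hat J_N(k+1)\},\qquad \hat K_{\rm last}=\max\{k:\hat J_N(k)>\hat J_N(k-1)\}.$$

If the corresponding set is empty, $\hat K_{\rm first}=M-1$ and $\hat K_{\rm last}=0$. The first estimate is the usual one, and the second is the one analysed in [1]. Their worst-case error is

$$\mathcal E_N(\hat K;q,\tau)=\sup\mathbb P(\hat K\ne K),$$

where the supremum runs over all $\mathbf R$ with $K\le q$ and, if $K\ge1$, with SNR at least $\tau$. The penalty is allowed to depend on $q$ and $\tau$.

It is convenient to work with increments. For $1\le j\le M-1$, write

$$M\big(\hat J_N(j)-\hat J_N(j-1)\big)=G_j-p_j,$$

where $G_j=D(j-1)-D(j)$ and $p_j=M(P_N(j-1)-P_N(j))$. A direct computation gives

$$G_j=g_{M-j}(r_j),\qquad r_j=\frac{\hat\lambda_j}{\frac1{M-j}\sum_{i>j}\hat\lambda_i},\qquad g_n(r)=(n+1)\log\frac{n+r}{n+1}-\log r .$$

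On $[1,\infty)$, the function $g_n$ is increasing and vanishes at $1$. Moreover

$$\log(r/4)\le g_1(r)\le g_n(r)\le h(r),\tag{2}$$

and $g_n\to h$ uniformly on compact sets.

For $s\in[0,1]$, define

$$\rho(s)=\Big(1+\sqrt{\frac{c(1-s)}{1-cs}}\Big)^2,\qquad H(s)=h(\rho(s))\le h(4)<1.62 .$$

Our positive results use the penalty $P_N^\eta$, $\eta>0$, with increments

$$p_j^\eta=h\Big(\Big(1+\sqrt{\tfrac{M-j}{N-j}}\Big)^2\Big)+\eta=H(j/M)+\eta+o(1),\tag{3}$$

where the $o(1)$ is uniform in $j$. For bounded $j$, this agrees asymptotically with the penalty of [1, eq. (13)]. The replacement of $N$ by $N-j$ is in the spirit of Lawley's correction [15].

## III. Random matrix tools

The estimates are scale and unitarily invariant. We may therefore take $\sigma=1$ and $\mathbf R=\operatorname{diag}(t_1,\dots,t_M)$ with $t_1\ge\dots\ge t_M$, and write

$$\hat{\mathbf R}=\mathbf R^{1/2}\mathbf W\mathbf R^{1/2},\qquad \mathbf W=\mathbf X\mathbf X^*/N,$$

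where $\mathbf X$ is an $M\times N$ standard complex Gaussian matrix. The abbreviation w.h.p. means with probability tending to one, uniformly over the covariances under consideration.

### A. White noise and strong sources

Let $w_1\ge\dots\ge w_M$ be the eigenvalues of $\mathbf W$. We use the Marcenko–Pastur theorem and the following classical limits in probability (see [10], and [1] for the last one):

$$w_1\to(1+\sqrt c)^2,\quad w_M\to(1-\sqrt c)^2,\quad \max_i|W_{ii}-1|\to0,\quad \frac{\Phi(w_1,\dots,w_M)}M\to d(c),\tag{4}$$

where $d(c)=1+\frac{1-c}{c}\log(1-c)$.

By the min–max principle, $\hat\lambda_K\ge t_Kw_M$. Also, the sum of the $M-K$ smallest eigenvalues of $\hat{\mathbf R}$ is at most the sum of its last $M-K$ diagonal entries. Hence, for $K\ge1$,

$$r_K\ge t_K\,w_M/\max_iW_{ii}.\tag{5}$$

Suppose now that $t_k\ge T$ and $t_{k+1}=\dots=t_M=1$, and let $\boldsymbol\Pi$ project on the last $n=M-k$ coordinates. Then

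$$\|\hat{\mathbf R}^{-1}-\boldsymbol\Pi\mathbf W^{-1}\boldsymbol\Pi\|\le \frac{2}{w_M\sqrt T}.$$

The nonzero block of $\boldsymbol\Pi\mathbf W^{-1}\boldsymbol\Pi$ is the inverse of a Schur complement of $\mathbf W$. This complement has its eigenvalues $w'_1\ge\dots\ge w'_n$ in $[w_M,w_1]$. It has the law of $\mathbf Z\mathbf Z^*/N$, with $\mathbf Z$ standard Gaussian of size $n\times(N-k)$. Weyl's inequality gives

$$\big|w_i'/\hat\lambda_{k+i}-1\big|\le \frac{2w_1}{w_M\sqrt T},\qquad 1\le i\le n.\tag{6}$$

This is a quantitative form of a known limit (see Sheena & Takemura [14]).

Suppose in addition that $t_1=\dots=t_k=T$. Let $w^k_1\ge\dots\ge w_k^k$ be the eigenvalues of the leading $k\times k$ block of $\mathbf W$, and put $w_i^k=0$ for $i>k$. Weyl's inequality, applied to $\mathbf W^{1/2}\mathbf R\mathbf W^{1/2}/T$, gives

$$|\hat\lambda_i/T-w_i^k|\le w_1/T,\qquad 1\le i\le M.\tag{7}$$

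### B. Comparison of two covariances

The next lemma reduces arbitrary source powers to extreme cases. For the statistic $D(0)$ and real data, a monotonicity property of this kind goes back to Carter & Srivastava [11]. See Matsuda [12] for recent results on noncentral matrices. The lemma is only a tool here, and we prove the form that we need from the eigenvector moment flow of Bourgade & Yau [13].

**Lemma 1.** *Let $N\ge M$, and let $\mathbf R,\mathbf R'$ have ordered eigenvalues satisfying $t'_i/t'_{i+1}\ge t_i/t_{i+1}$ for all $i<M$. Then the vector $(\hat\lambda_i/\hat\lambda_{i+1})_{i<M}$ is stochastically larger under $\mathbf R'$ than under $\mathbf R$. The same holds for $(r_j)_j$ and $(G_j)_j$.*

*Proof:* Let $\mathbf Q,\mathbf B,\boldsymbol\Lambda$ be real diagonal matrices with nonincreasing entries. Let the unitary matrix $\mathbf U=[\mathbf u_1,\dots,\mathbf u_M]$ have density proportional to $\exp\operatorname{Tr}(\mathbf Q\mathbf U\boldsymbol\Lambda\mathbf U^*)$ with respect to Haar measure. We first show that

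$$\mathbb E[\mathbf u_i^*\mathbf B\mathbf u_i]\ \text{ is nonincreasing in } i.\tag{8}$$

By continuity, we may assume that $\mathbf Q$ has distinct entries. Run a Hermitian Brownian motion from $\mathbf Q$, normalized so that its value $\mathbf M$ at time $1$ has density proportional to $\exp(-\operatorname{Tr}(\mathbf M-\mathbf Q)^2/2)$. Given that $\mathbf M$ has eigenvalues $\boldsymbol\Lambda$, its eigenvectors have the law of $\mathbf U$, up to phases.

We use [13, Theorems 2.3 and 3.1] in the case of one particle. The eigenvalues $x_1(\theta)>\dots>x_M(\theta)$ of the process never collide. Given their whole path, the conditional expectations $y_i(\theta)$ of $\mathbf u_i(\theta)^*\mathbf B\mathbf u_i(\theta)$ solve

$$y_i'=\sum_{j\ne i}\gamma_{ij}(y_j-y_i),\qquad y_i(0)=B_{ii},$$

where $\gamma_{ij}$ is a positive constant times $(x_i-x_j)^{-2}$.

The differences $e_i=y_i-y_{i+1}$ then solve a linear system with continuous coefficients. The coefficient of $e_l$ in $e_i'$ is

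$$\sum_{j\le l}(\gamma_{ij}-\gamma_{i+1,j})\quad\text{if } l<i,\qquad\qquad\sum_{j>l}(\gamma_{i+1,j}-\gamma_{ij})\quad\text{if } l>i.$$

Both are nonnegative because the $x_j$ are ordered. A linear system with nonnegative off-diagonal coefficients preserves the nonnegative orthant, so $e_i(1)\ge0$ for all $i$. Averaging over the paths proves (8) for almost every $\boldsymbol\Lambda$, and hence for all $\boldsymbol\Lambda$ by continuity.

Now take $\mathbf B=\operatorname{diag}(\log t_i'-\log t_i)$, whose entries are nonincreasing by assumption. For $\theta\in[0,1]$, put $\mathbf R_\theta=\mathbf Re^{\theta\mathbf B}$ and $\hat{\mathbf R}_\theta=\mathbf R_\theta^{1/2}\mathbf W\mathbf R_\theta^{1/2}$. Each $\log\hat\lambda_i$ is Lipschitz in $\theta$, with constant $\|\mathbf B\|$. When the spectrum is simple, its derivative is $\mathbf u_i^*\mathbf B\mathbf u_i$, where $\mathbf u_i$ is the corresponding eigenvector.

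By the form of the Wishart density, these eigenvectors have, given the eigenvalues, the law in (8) with $\mathbf Q=-N\mathbf R_\theta^{-1}$. Let $F$ be a smooth, bounded, coordinatewise nondecreasing function of $(\log\hat\lambda_i-\log\hat\lambda_{i+1})_i$, with bounded gradient. Conditioning on the eigenvalues gives, for almost every $\theta$,

$$\frac{d}{d\theta}\mathbb EF=\mathbb E\sum_{i<M}\partial_iF\;\mathbb E\big[\mathbf u_i^*\mathbf B\mathbf u_i-\mathbf u_{i+1}^*\mathbf B\mathbf u_{i+1}\,\big|\,\hat\lambda\big]\ge0 .$$

Such functions determine the stochastic order. Finally, every $r_j$ and $G_j$ is a nondecreasing function of the consecutive ratios. ∎

### C. Increments due to the noise

**Lemma 2.** *Fix $\eta,\epsilon>0$.*

*(i) W.h.p., uniformly over all $K$ and all source powers, $G_j<p_j^\eta$ for every $j>K$.*

*(ii) If $j\le(1-\epsilon)M$ and there are $K=j-1$ sources with SNR at least $N$, then $G_j-H(j/M)\to0$ in probability, uniformly.*

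*Proof:* For $2\le n\le M$, let $\mathbf Z$ be standard Gaussian of size $n\times N'$, with $N'=N-M+n$. Let $\bar r_n$ be the largest eigenvalue of $\mathbf Z\mathbf Z^*$ divided by the mean of the others. We claim that for each $\zeta>0$ there is $\kappa>0$ such that, for large $N$ and all $n$,

$$\mathbb P\Big(\big|\bar r_n-(1+\sqrt{n/N'})^2\big|>\zeta\Big)\le e^{-\kappa N}.\tag{9}$$

Put $u=\|\mathbf Z\|^2/N'$ and $v=\operatorname{Tr}\mathbf Z\mathbf Z^*/(nN')$. Along any sequence for which $n/N'$ converges, $u-(1+\sqrt{n/N'})^2\to0$ in probability. If the limit of $n/N'$ is zero, this follows by comparing $\mathbf Z$ with a single row and with a matrix having more rows.

The norm $\|\mathbf Z\|$ is a Lipschitz function of the entries and $N'\ge N-M$. Gaussian concentration therefore makes this convergence exponentially fast, uniformly in $n$. The normalized gamma variable $v$ concentrates around $1$ at least as fast. The mean of the other eigenvalues, divided by $N'$, equals

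$$1+\frac{n(v-1)-(u-1)}{n-1}.$$

Since $((1+\sqrt{n/N'})^2-1)/(n-1)\le6/\sqrt{nN'}$, the bound (9) follows.

For (i), fix $j>K$ and multiply $t_1,\dots,t_{j-1}$ by $T$. By Lemma 1, this increases $r_j$ stochastically. By (6), $r_j$ converges in law to $\bar r_{M-j+1}$ as $T\to\infty$. Now apply (9), the bound $G_j\le h(r_j)$, and a union bound over $j$.

For (ii), (4), (6) and (9) give $r_j-\rho(j/M)\to0$. Since $M-j\to\infty$, we have $g_{M-j}\to h$ uniformly on compact sets. ∎

## IV. Limits of LP methods

### A. The minimal price of an order

**Proposition 1.** *Fix $\epsilon>0$, and let $q_N<M$ and $\tau_N$ be arbitrary. Suppose that along a subsequence there are indices $j\le q_N$ such that either*

$$p_j\le0,\qquad\text{or}\qquad j\le(1-\epsilon)M\ \text{ and }\ p_j\le H(j/M)-\epsilon .$$

*Then $\mathcal E_N(\hat K;q_N,\tau_N)\to1$ along this subsequence, for each of the three estimates.*

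*Proof:* Take $K=j-1$ sources with equal eigenvalues and SNR $\max(\tau_N,N)$. In the first case, $G_j>0\ge p_j$ almost surely. In the second, $G_j>p_j$ w.h.p. by Lemma 2(ii). Thus $\hat J_N(K+1)>\hat J_N(K)$, and none of the estimates equals $K$. ∎

### B. The global maximum

Define

$$\Delta(c)=\int_0^1H(s)\,ds-d(c).$$

The substitution $w^2=c(1-s)/(1-cs)$ and an integration by parts give

$$\int_0^1H=\frac{1-c}{c}\int_0^{\sqrt c}\frac{2w\,h((1+w)^2)}{(1-w^2)^2}\,dw=\frac{1-c}c\left[\frac{3w-2\log(1+w)}{1-w^2}+\frac32\log(1-w)+\frac12\log(1+w)\right]_{w=\sqrt c}.$$

Therefore

$$\boxed{\ \Delta(c)=\frac{3\sqrt c-c-2\log(1+\sqrt c)-(1-c)\operatorname{artanh}\sqrt c}{c}\ }\tag{10}$$

As a function of $w=\sqrt c$, the numerator vanishes at $0$ and has derivative $2w\big(\operatorname{artanh}w-\frac w{1+w}\big)>0$. Hence $\Delta(c)>0$.

**Theorem 1.** *For each $\epsilon\in(0,1]$ there is $\delta=\delta(c,\epsilon)>0$ such that the following holds for all sequences $\tau=\tau_N>0$ and all integers $1\le m=m_N\le\delta M$.*

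*(a) If $\frac mM\log(1+\tau)\le\Delta(c)-\epsilon$ for large $N$, then*

$$\mathcal E_N(\hat K_{\rm glob};M-m,\tau)\to1$$

*for every sequence of penalties. This remains true if the maximization is restricted to $k\le M-m$.*

*(b) If $\frac mM\log(1+\tau)\ge\Delta(c)+\epsilon$ for large $N$, then the penalty $P_N^\eta$ with $\eta=\epsilon/8$ gives*

$$\mathcal E_N(\hat K_{\rm glob};M-m,\tau)\to0.$$

*Proof:* Put $t=1+\tau$ and $q=M-m$.

*(a)* By Proposition 1, it suffices to consider those $N$ for which $p_j>0$ for all $j\le q$ and $p_j>H(j/M)-\delta$ for all $j\le(1-\delta)M$. For these $N$,

$$\sum_{j\le q}p_j\ge M\Big(\int_0^1H-3\delta-o(1)\Big).$$

Take $q$ sources with $t_1=\dots=t_q=t$. Then $\operatorname{Tr}\hat{\mathbf R}\le t\operatorname{Tr}\mathbf W$ and $\det\hat{\mathbf R}=t^q\det\mathbf W$, so

$$\sum_{j\le q}G_j\le D(0)\le m\log t+\Phi(w_1,\dots,w_M).$$

By (4), $\hat J_N(q)-\hat J_N(0)\le3\delta-\epsilon+o_{\mathbb P}(1)$. If $\delta\le\epsilon/4$, the cost function prefers order $0$ to the true order $q$ w.h.p.

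*(b)* By Lemma 2(i), $\hat J_N$ is w.h.p. strictly decreasing from $K$ onwards. It remains to show that w.h.p.

$$D(k)-D(K)=\sum_{k<j\le K}G_j>\sum_{k<j\le K}p_j^\eta\qquad\text{for all }k<K.\tag{11}$$

This event is increasing in $(G_j)_j$. By Lemma 1, we may assume $t_1=\dots=t_K=t$.

Put $n=M-K\ge m$ and $l=K-k$. Let $\xi$ be the mean of $\hat\lambda_{k+1},\dots,\hat\lambda_K$ divided by the mean of $\hat\lambda_{K+1},\dots,\hat\lambda_M$. From (1),

$$D(k)-D(K)=\Phi(\hat\lambda_{k+1},\dots,\hat\lambda_K)+\Phi(\underbrace{\xi,\dots,\xi}_{l},\underbrace{1,\dots,1}_{n}).\tag{12}$$

The variational formula in (1) shows that $\Phi$ is nonnegative and does not increase when entries are deleted. The last term of (12) is thus at least $\min(l,n)\,g_1(\xi)$.

Since $\xi\ge r_K$, the bounds (2), (4) and (5) give $g_1(\xi)\ge\log t-C_0$ w.h.p., with $C_0=\log\big(8/(1-\sqrt c)^2\big)$. If $\delta C_0\le\epsilon/2$, the last term of (12) is therefore at least

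$$\min(l,n)\,(\Delta+\epsilon/2)\,M/m.\tag{13}$$

Assume also that $\delta\le\Delta/2$, and note that $0<p_j^\eta<2$. There are three cases.

- If $l\le n$, then (13) exceeds $2l$, and (11) holds.
- If $l>n\ge2m/\Delta$, then (13) exceeds $2M$, and (11) holds.
- Otherwise $l>n$ and $n<2\delta M/\Delta$. Then (13) is at least $(\Delta+\epsilon/2)M$, and we also need the first term of (12).

In the last case, put $\mu_j=\hat\lambda_j/t$. These are the eigenvalues of $\mathbf W$ minus a positive semidefinite matrix of rank $n$. For $j\le K$, this gives $w_{j+n}\le\mu_j\le w_j$. Consequently $\mu_j\in[w_M,w_1]$ for $j\le K$, and

$$\sum_{j\le K}|w_j-\mu_j|\le nw_1.$$

Let $z\in[w_M,w_1]$ be the mean of $\mu_{k+1},\dots,\mu_K$. The function $h$ is bounded and Lipschitz on compact subsets of $(0,\infty)$. By (4), there is thus $C_1=C_1(c)$ such that w.h.p.

$$\Phi(w_{k+1},\dots,w_M)\le\sum_{j>k}h(w_j/z)\le\Phi(\hat\lambda_{k+1},\dots,\hat\lambda_K)+C_1n .$$

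On the other hand, (4) and Lemma 2(i), applied to $\mathbf W$ itself, give w.h.p. for all $k$

$$\Phi(w_{k+1},\dots,w_M)\ge M(d(c)-\eta)-\sum_{j\le k}p_j^\eta .$$

Combining these bounds with (3), we obtain

$$\frac1M\Big(D(k)-D(K)-\sum_{k<j\le K}p^\eta_j\Big)\ge\Delta+\frac\epsilon2+d(c)-\int_0^1H-2\eta-\frac{2C_1\delta}{\Delta}-o(1)=\frac\epsilon4-\frac{2C_1\delta}\Delta-o(1).$$

This is positive when $\delta$ is small enough. All the events used in proving (11) depend on $\mathbf W$ only, so the conclusion is uniform in $k$ and $K$. ∎

For $m=o(M)$, the smallest SNR at which some penalty is uniformly consistent is therefore

$$\tau=\exp\{(\Delta(c)+o(1))\,M/m\}.$$

In particular, covering all the orders $K<M$ requires $\tau=e^{(\Delta(c)+o(1))M}$. Taking $m$ proportional to $M$ in (b) also shows that, for every fixed $\alpha<1$, a sufficiently large constant SNR allows $\hat K_{\rm glob}$ to count up to $\alpha M$ sources.

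The lower bound uses only covariances with $\lambda_1=\dots=\lambda_K$. These arise, for example, from uncorrelated sources of equal power with orthogonal steering vectors of equal norm.

### C. The first local maximum

Let $x_y:[0,1]\to[(1-\sqrt y)^2,(1+\sqrt y)^2]$ be the decreasing quantile function of the Marcenko–Pastur law with ratio $y$ and mean $1$. For $0<a\le1$ and $0\le s\le a$ with $s<1$, put

$$\beta(a,s)=\frac{a}{1-s}\,\frac{\int_{s/a}^1x_{ca}(u)\,du}{x_{ca}(s/a)} .$$

For $a<1$, put $\Psi(a)=\max_{0\le s\le a}\rho(s)\beta(a,s)$, and define

$$\alpha_*(c)=\sup\{a\in(0,1):\Psi(a)<1\}.\tag{14}$$

The finite-sample counterpart of $\beta$ is

$$b_j^K=\frac1{M-j}\sum_{j<i\le K}\frac{w_i^K}{w_j^K},\qquad j\le K.$$

If $t_1=\dots=t_K=T$, then (4) and (7) give w.h.p.

$$\max_{j\le K}\big|1/r_j-b_j^K\big|\le C/T,\tag{15}$$

with $C=C(c)$. For $K=\lfloor aM\rfloor$ and $0<a<1$, the Marcenko–Pastur theorem and the convergence of the extreme eigenvalues give

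$$\max_{j\le K}\big|b_j^K-\beta(a,j/M)\big|\to0\quad\text{in probability}.\tag{16}$$

**Lemma 3.** *For $K\le q<M$, the vector $(b_j^K)_{j\le K}$ is stochastically smaller than $\big(b_j^q-\frac{(q-K)w_M}{Mw_1}\big)_{j\le K}$. Moreover, $\Psi$ is strictly increasing, and*

$$(1+\sqrt c)^{-2}\le\alpha_*(c)<1.$$

*Proof:* Apply Lemma 1 in dimension $q$ to the covariances $\mathbf I_q$ and $\operatorname{diag}(T\mathbf I_K,\mathbf I_{q-K})$, and let $T\to\infty$ using (7). It follows that $(w^K_i/w^K_{i+1})_{i<K}$ is stochastically larger than $(w^q_i/w^q_{i+1})_{i<K}$. The sum defining $b_j^q$ also contains $q-K$ terms with $i>K$, each at least $w_M/w_1$. This proves the first assertion.

By (4) and (16), for $s\le a'<a<1$,

$$\beta(a',s)\le\beta(a,s)-(a-a')\Big(\frac{1-\sqrt c}{1+\sqrt c}\Big)^2 .$$

Since $\rho\ge1$, the function $\Psi$ is strictly increasing. Also $\beta(a,s)\le\frac{a-s}{1-s}\le a$, so $\Psi(a)\le a(1+\sqrt c)^2$. This gives the lower bound on $\alpha_*$.

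For the upper bound, consider

$$\mathcal D(s)=(1-s)\log\Big(\frac1{1-s}\int_s^1x_c\Big)-\int_s^1\log x_c .$$

We have $\mathcal D(0)=d(c)$, $\mathcal D(1^-)=0$ and $\mathcal D'(s)=-h(1/\beta(1,s))$. Hence

$$\int_0^1h\big(1/\beta(1,s)\big)\,ds=d(c)<\int_0^1H,$$

because $\Delta(c)>0$. Thus $\rho(s)\beta(1,s)>1$ for some $s<1$. By continuity of $\beta$ in $a$, we get $\Psi(a)>1$ for $a$ close to $1$. ∎

**Theorem 2.** *Let $0<\alpha<1$ and $q=\lfloor\alpha M\rfloor$.*

*(a) If $\alpha>\alpha_*(c)$, then $\mathcal E_N(\hat K_{\rm first};q,\tau_N)\to1$ for every sequence of penalties and every sequence $\tau_N$.*

*(b) If $\alpha<\alpha_*(c)$, there are constants $\eta>0$ and $\tau<\infty$ such that the penalty $P_N^\eta$ gives $\mathcal E_N(\hat K_{\rm first};q,\tau)\to0$.*

*Proof: (a)* By Lemma 3, $\Psi(\alpha)>1$. Choose $s\in(0,\alpha)$ and $\epsilon\in(0,1-s)$ such that

$$h(1/\beta(\alpha,s))\le H(s)-3\epsilon,$$

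and put $j=\lfloor sM\rfloor$. By Proposition 1, we may assume $p_j>H(j/M)-\epsilon$.

Take $q$ sources with equal eigenvalues and SNR $\max(\tau_N,N)$. By (15) and (16), $r_j\to1/\beta(\alpha,s)$ in probability. Hence $G_j\le h(r_j)<p_j$ w.h.p., and then $\hat K_{\rm first}\le j-1<q$.

*(b)* Here $\Psi(\alpha)<1$. Fix $\psi\in(\Psi(\alpha),1)$. By (16) and Lemma 3,

$$\max_{j\le K}\rho(j/M)\,b_j^K\le\frac{\Psi(\alpha)+\psi}2$$

w.h.p., uniformly in $K\le q$. If $\tau$ is a large enough constant, (15) then gives

$$r_j\ge\rho(j/M)/\psi\qquad\text{for all }j\le K\tag{17}$$

w.h.p., when all the signal eigenvalues equal $\tau$. By Lemma 1, (17) holds w.h.p. for all covariances with SNR at least $\tau$.

We have $M-j\ge(1-\alpha)M\to\infty$, and $h(xy)\ge h(x)+h(y)$ for $x,y\ge1$. Therefore

$$G_j\ge H(j/M)+h(1/\psi)-o(1)\qquad\text{for all }j\le K.$$

For $\eta<h(1/\psi)$, the cost function thus increases strictly up to $K$. It decreases at the next step by Lemma 2(i). ∎

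### D. The last local maximum

The two obstructions above do not come from a lack of information in the data. They disappear when the same cost function is scanned from the right, as Onatski [16] does for eigenvalue gaps.

**Theorem 3.** *Let $\tau$ be a constant with*

$$1+\tau>\frac{4e^{c+2\sqrt c}}{(1-c)^2}.$$

*Then, for every sufficiently small $\eta>0$, the penalty $P_N^\eta$ gives $\mathcal E_N(\hat K_{\rm last};M-1,\tau)\to0$.*

*Proof:* By Lemma 2(i), $G_j<p_j^\eta$ w.h.p. for all $j>K$. If $K\ge1$, then (2), (4) and (5) give

$$G_K\ge\log\frac{(1+\tau)(1-\sqrt c)^2}{4}-o_{\mathbb P}(1).$$

By assumption, the logarithm exceeds $H(0)=c+2\sqrt c-2\log(1+\sqrt c)$. Since $p_K^\eta\le H(0)+\eta+o(1)$, we get $G_K>p_K^\eta$ w.h.p. when $\eta$ is small. ∎

## V. Numerical examples

The values in this section are evaluations of the formulas above, not simulations. The third row of the table is the leading-order growth of the SNR that $\hat K_{\rm glob}$ needs in order to cover all $K<M$. The fourth is an SNR that suffices for $\hat K_{\rm last}$, for all large $M$.

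| $c$ | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| $\Delta(c)$ | 0.044 | 0.108 | 0.222 | 0.362 |
| $\hat K_{\rm glob}$, dB per sensor | 0.19 | 0.47 | 0.96 | 1.57 |
| $\hat K_{\rm last}$, dB in total | 9.7 | 13.8 | 20.4 | 28.9 |

Consider the ratio $c=0.5$ used in [1]. Even with the best penalty, the global maximizer needs almost one more decibel for each additional sensor. Formula (14) gives $\alpha_*(0.5)\approx0.8$, so the rule of [1] cannot count more than about $0.8M$ sources uniformly, at any SNR.

The AIC has $p_j=2c(1-j/M)+o(1)$. For $c=0.5$ and $j/M=0.3$, this equals $0.700$, which is below $H(0.3)\approx0.704$. By Proposition 1, the AIC is then already inconsistent with $0.3M$ arbitrarily strong sources.

We have not determined the exact SNR thresholds at a fixed fraction $\alpha$, nor the behaviour at $\alpha=\alpha_*(c)$. The constant in Theorem 3 is sufficient and is not claimed to be optimal.

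## References

[1] P. Vallet, P. Loubaton, and X. Mestre, "On the consistency of likelihood penalization methods in large sensor networks," *Proc. IEEE SAM Workshop*, 2012.

[2] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, pp. 387–392, 1985.

[3] L. Zhao, P. Krishnaiah, and Z. Bai, "On detection of the number of signals in presence of white noise," *J. Multivariate Anal.*, vol. 20, pp. 1–25, 1986.

[4] B. Nadler, "Nonparametric detection of signals by information theoretic criteria: performance analysis and an improved estimator," *IEEE Trans. Signal Process.*, vol. 58, pp. 2746–2756, 2010.

[5] Z. Bai, K. P. Choi, and Y. Fujikoshi, "Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis," *Ann. Statist.*, vol. 46, pp. 1050–1076, 2018.

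[6] A. Chakraborty, S. S. Mukherjee, and A. Chakrabarti, "High dimensional PCA: a new model selection criterion," arXiv:2011.04470.

[7] J. Hu, J. Zhang, J. Guo, and J. Zhu, "Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues," arXiv:2012.08371.

[8] M. Drton, A. McCormack, and D. Windisch, "Asymptotics for model selection in probabilistic principal component analysis," arXiv:2608.23513.

[9] J. Silverstein and P. Combettes, "Signal detection via spectral theory of large dimensional random matrices," *IEEE Trans. Signal Process.*, vol. 40, pp. 2100–2105, 1992.

[10] Z. Bai and J. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[11] E. M. Carter and M. S. Srivastava, "Monotonicity of the power functions of modified likelihood ratio criterion for the homogeneity of variances and of the sphericity test," *J. Multivariate Anal.*, vol. 7, pp. 229–233, 1977.

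[12] T. Matsuda, "Stochastic monotonicity of noncentral Wishart eigenvalues," arXiv:2612.44485.

[13] P. Bourgade and H.-T. Yau, "The eigenvector moment flow and local quantum unique ergodicity," *Comm. Math. Phys.*, vol. 350, pp. 231–278, 2017.

[14] Y. Sheena and A. Takemura, "Inference on eigenvalues of Wishart distribution using asymptotics with respect to the dispersion of population eigenvalues," arXiv:0704.2278.

[15] D. N. Lawley, "Tests of significance for the latent roots of covariance and correlation matrices," *Biometrika*, vol. 43, pp. 128–136, 1956.

[16] A. Onatski, "Determining the number of factors from empirical distribution of eigenvalues," *Rev. Econ. Stat.*, vol. 92, pp. 1004–1016, 2010.
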